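# The Markov property of the observable process in SEM for diffusion processes with jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In structural equation modeling (SEM) for diffusion processes with jumps, the observable process is a linear mixture of independent latent jump diffusions. We ask when this mixture is itself Markov. For stationary scalar latent processes with state-dependent drifts and jump kernels, we prove that all of them must be Lévy-driven Ornstein–Uhlenbeck processes with a common rate, each run either forward or backward in time. We also determine which directions of time can be combined. With non-random initial values only the forward processes remain, and every other model has infinite memory. Finally, we give a necessary and sufficient condition for vector-valued latent processes on a fixed time interval.

## 1. Introduction

We study the Markov property in the structural equation model of Kusano and Uchida [11]. The observable processes have dimensions $p_1,p_2$ and are given by
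$$X_{1,t}=\mathbf\Lambda_1\xi_t+\delta_t,\qquad X_{2,t}=\mathbf\Lambda_2\eta_t+\varepsilon_t,\qquad \eta_t=\mathbf B_0\eta_t+\mathbf\Gamma\xi_t+\zeta_t. \tag{1.1}$$
Here $\mathbf\Lambda_i\in\mathbb R^{p_i\times k_i}$ has full column rank and $\mathbf\Psi=\mathbb I_{k_2}-\mathbf B_0$ is invertible. The latent processes $\xi,\delta,\varepsilon,\zeta$, also written $Z_1,\dots,Z_4$, are independent and solve
$$dZ_{i,t}=\mathbf a_i(Z_{i,t-})dt+\mathbf S_i\,dW_{i,t}+\int c_i(Z_{i,t-},z)\,p_i(dt,dz), \tag{1.2}$$
where $W_i$ is a Wiener process and $p_i(dt,dz)$ is a Poisson random measure with finite intensity $f_i(z)\,dz\,dt$. Put $p=p_1+p_2$, $\mathbf M=\mathbf\Lambda_2\mathbf\Psi^{-1}$, $X=(X_1,X_2)$ and $Z=(\delta,\varepsilon,\xi,\zeta)$. Then
$$X_t=\mathbf AZ_t,\qquad \mathbf A=(\mathbb I_p,\mathbf B),\qquad \mathbf B=\begin{pmatrix}\mathbf\Lambda_1&0\\ \mathbf M\mathbf\Gamma&\mathbf M\end{pmatrix}. \tag{1.3}$$

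In the numerical examples of [11, 13], all coordinates $Z^{(1)},\dots,Z^{(d)}$ of $Z$ are independent. Our main results concern this case. We allow any $\mathbf A\in\mathbb R^{p\times d}$ of rank $p$, and generators
$$\mathcal L_jf(z)=\frac{\sigma_j^2}{2}f''(z)+a_j(z)f'(z)+\int\{f(z+y)-f(z)\}\,\nu_j(z,dy). \tag{1.4}$$
Ordinary sums of independent jump diffusions are the case $\mathbf A=(1,\dots,1)$.

Kusano and Uchida [11, 12, 13] developed estimation, testing and model selection from the volatility matrix of $X$, leaving the drifts and jumps unspecified. The usual quasi-likelihood theory for drifts and jumps, as in Shimizu and Yoshida [18] and Ogihara and Yoshida [15], requires the observed process to be Markov. Since $d>p$, it is not clear when the observable process of the SEM is a jump diffusion in this sense. A related question is when a factor score computed from $X_t$ alone loses nothing by ignoring the past.

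Two sufficient conditions for a function of a Markov process to be Markov are classical. One is due to Dynkin [6] and the other to Rogers and Pitman [16], and Kelly [10] observed that time reversal exchanges them. Burke and Rosenblatt [3] proved that the first is necessary for stationary reversible finite chains. For general finite chains, algebraic characterizations were given by Rubino and Sericola [17] and Gurvits and Ledoux [8]. For sums of linear autoregressions, see Granger and Morris [7]. Markovian projections, as in Larsson and Long [14], match only the one-dimensional marginals. Forward and time-reversed Ornstein–Uhlenbeck (OU) processes appear side by side in the study of stable Markov processes by Adler, Cambanis and Samorodnitsky [1].

These results do not classify the model (1.4), which is nonlinear and, because of its jumps, generally not reversible. We give such a classification. In particular, a stationary sum is Markov only if one of the two classical criteria applies, whereas in a factor model both can fail while $X$ is Markov.

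The proof borrows the pathwise form of the filter from Clark [4], and it passes through the Riccati equation known from the filter of Beneš [2]. One step separates variables as in the Darmois–Skitovich theorem [9]. The main new step is the analysis of pairs of observed jumps in Propositions 4 and 5. It does not require knowing which latent process caused a jump.

Section 2 contains the notation and assumptions. The results are stated in Section 3 and illustrated in Section 4. All proofs are in Section 5.

## 2. Notation and Assumptions

We write $v^{(j)}$ for the $j$-th coordinate of a vector $v$, $e_j$ for the $j$-th unit vector, and $A_j$ for the $j$-th column of $\mathbf A$. The constant $C$ may change from line to line. A function is *of exponential growth* if $|f(z)|\le Ce^{C|z|}$. A measure $\mu$ *has exponential moments* if $\int e^{c|z|}\mu(dz)<\infty$ for every $c>0$. The image of $\mu$ under $y\mapsto-y$ is $\check\mu$, and $\mu(f)=\int f\,d\mu$.

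The volatility matrix of $X$ is $\mathbf\Sigma=\sum_j\sigma_j^2A_jA_j^\top$. Two indices $j\ne k$ are *adjacent* if
$$A_j^\top\mathbf\Sigma^{-1}A_k\ne0 .$$
Put $\lambda_j(z)=\nu_j(z,\mathbb R)$. We say that $Z^{(j)}$ *has jumps* if $\lambda_j\not\equiv0$.

The process $X$ has *memory* $\tau\ge0$ if, for every $t\ge\tau$, its past and future at time $t$ are conditionally independent given $(X_s)_{t-\tau\le s\le t}$. It has *finite memory* if this holds for some $\tau$, and it is *Markov* if this holds for $\tau=0$. These properties refer only to the given initial law, and time homogeneity is not required.

For the model (1.4) we impose the following conditions for $j=1,\dots,d$.

**[A1]** $\sigma_j>0$, and $a_j$ is $C^1$ with at most linear growth. Its derivative is bounded below and of exponential growth.

**[A2]** $\nu_j(z,dy)=n_j(z,y)m_j(dy)$, where $m_j$ is a finite measure on $\mathbb R\setminus\{0\}$ and $n_j\ge0$ is Borel. The function $\lambda_j$ and each function $n_j(\cdot,y)$ are continuous and of exponential growth. From every starting point, the process has finitely many jumps on bounded intervals.

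**[A3]** $Z^{(j)}$ has an invariant probability measure $\rho_j$ with exponential moments.

**[B1]** $d\ge2$, and the adjacency graph on $\{1,\dots,d\}$ is connected.

**Remark 1.** Every Lipschitz $C^1$ drift satisfies [A1]. The measures $m_j$ may have atoms or vanish, and columns of $\mathbf A$ may be parallel. If the graph is disconnected, then $X$ splits, after an invertible linear map, into independent submodels that can be treated separately. We do not treat infinite activity, $\sigma_j=0$, or heavy-tailed invariant laws in the model (1.4).

## 3. Main Theorem

For the SEM, [B1] can be read from the loadings.

**Lemma 1.** Let $\mathbf A=(\mathbb I_p,\mathbf B)$. Join row $i$ and column $l$ of $\mathbf B$ when $\mathbf B_{il}\neq0$. Then [B1] holds if and only if this bipartite graph is connected.

We call (1.4) a *forward OU process with rate* $\kappa>0$ if $a(z)=-\kappa(z-\mu)$ and $\nu(z,dy)=\nu(dy)$ does not depend on $z$. A *backward OU process with rate* $\kappa$ has the transition law of the time reversal of a stationary forward one.

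**Lemma 2.** Consider a forward OU process whose jump measure $\nu$ has exponential moments. Its invariant density $\rho$ is smooth and positive, and the corresponding backward process has volatility $\sigma^2$ and coefficients
$$a^*(z)=\kappa(z-\mu)+\sigma^2\frac{\rho'(z)}{\rho(z)},\qquad \nu^*(z,dy)=\frac{\rho(z+y)}{\rho(z)}\,\check\nu(dy). \tag{3.1}$$
Both processes satisfy [A1]–[A3].

Without jumps the two notions coincide. With jumps they differ, since the integrability of $\rho$ forces $\nu^*$ to depend on $z$.

We first consider stationary latent processes.

**Theorem 1.** Assume [A1]–[A3] and [B1], and let $Z_0\sim\rho_1\otimes\dots\otimes\rho_d$. Then $X$ is Markov if and only if there is $\kappa>0$ such that

1. every $Z^{(j)}$ is a forward or a backward OU process with rate $\kappa$, and
2. no forward process with jumps is adjacent to a backward process with jumps.

**Corollary 1.** Assume [A1]–[A3] and stationarity. Let $X$ be either a sum $Z^{(1)}+\dots+Z^{(d)}$ with $d\geq2$, or a one-factor model $\mathbf\Lambda\xi+\delta$ with non-zero loadings. Then $X$ is Markov if and only if the latent processes are OU processes with a common rate, all forward or all backward.

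The backward processes also answer the question about factor scores.

**Corollary 2.** In the setting of Theorem 1, extend $Z$ to a stationary process on $\mathbb R$. The conditional law of $Z_t$ given $(X_s)_{s\le t}$ depends only on $X_t$ if and only if all $Z^{(j)}$ are backward OU processes with a common rate.

Next we take non-random initial values, as in [11].

**Theorem 2.** Assume [A1]–[A3] and [B1], and let $Z_0$ be non-random. The following are equivalent.

1. $X$ has finite memory.
2. $X$ is Markov.
3. All $Z^{(j)}$ are forward OU processes with a common rate.

Finally, we return to (1.1)–(1.2), where the coordinates within each latent vector may interact. We replace the previous assumptions by the following.

**[C1]** $\mathbf a_i$ is Lipschitz and $C^1$. For some $\chi_i$ with $\int\chi_if_i\,dz<\infty$,
$$|c_i(x,z)-c_i(x',z)|\le\chi_i(z)|x-x'|,\qquad |c_i(x,z)|\le\chi_i(z)(1+|x|).$$

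**[C2]** $k_1<p_1$ and $k_2<p_2$. The image of $f_i(z)dz$ under $c_i(x,\cdot)$ has a positive, jointly continuous Lebesgue density $\mathbf n_i(x,y)$.

Condition [C1] follows from the assumptions of [11]. No recurrence is assumed here, and $\mathbf S_i$ may be degenerate.

**Theorem 3.** Assume [C1] and [C2], let $Z_0$ be non-random, and fix $T>0$. Then $X$ is Markov on $[0,T]$ if and only if there are matrices $\mathbf H_1,\mathbf H_4$ with $\mathbf\Gamma\mathbf H_1=\mathbf H_4\mathbf\Gamma$ such that, for all $x$, $u\in\mathbb R^{k_1}$ and $v\in\mathbb R^{k_2}$,
$$\begin{aligned}
\mathbf a_1(x+u)&=\mathbf a_1(x)-\mathbf H_1u, &\qquad \mathbf a_2(x+\mathbf\Lambda_1u)&=\mathbf a_2(x)-\mathbf\Lambda_1\mathbf H_1u,\\
\mathbf a_4(x+v)&=\mathbf a_4(x)-\mathbf H_4v, & \mathbf a_3(x+\mathbf Mv)&=\mathbf a_3(x)-\mathbf M\mathbf H_4v,
\end{aligned}$$
and each $\mathbf n_i(\cdot,y)$ is invariant under the shifts displayed for $\mathbf a_i$.

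## 4. Examples

### 4.1. A model with infinite memory

The true model in Section 4 of [11] has $p=12$ and $d=15$. Its latent coordinates are forward OU processes with Gaussian jumps and non-random initial values. Lemmas 1 and 2 give [B1] and [A1]–[A3]. The factor $\xi$ has rate $2$ and $\delta^{(1)}$ has rate $0.8$, so $X$ does not have finite memory.

By Theorem 2, no choice of nonlinear drifts or state-dependent jumps within [A1]–[A3] removes the memory. All fifteen processes must be forward OU processes with the same rate.

### 4.2. A Markov model with both directions of time

Let $X=\mathbf\Lambda\xi+\delta$ with all $\sigma_j=1$, where $\mathbf\Lambda$ has columns
$$l_1=(1,1,1,1)^\top,\qquad l_2=(1,1,-1,-1)^\top .$$
Lemma 1 gives [B1]. Since $\mathbf\Sigma l_1=5l_1$ and $l_2^\top l_1=0$, the two factors are not adjacent.

Take $\xi^{(1)}$ forward with jumps, $\xi^{(2)}$ backward with jumps, and Gaussian OU errors, all stationary with the same rate. Then $X$ is Markov by Theorem 1. Dynkin's criterion fails, because the jump kernel of $X$ depends on the hidden value of $\xi^{(2)}$. The Rogers–Pitman criterion would make the filter a function of $X_t$, so it fails by Corollary 2.

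## 5. Proofs

Until the proof of Theorem 3, we rescale the coordinates so that $\sigma_j=1$. Then $P=\mathbf A^\top\mathbf\Sigma^{-1}\mathbf A$ and $Q=\mathbb I_d-P$ are the orthogonal projections onto $\mathcal R=(\ker\mathbf A)^\perp$ and $\mathcal K=\ker\mathbf A$. Observing $X$ is the same as observing $x=PZ$.

Distinct $j,k$ are adjacent exactly when $P_{jk}=-Q_{jk}\ne0$. Under [B1], the identity $P_{jj}=\sum_kP_{jk}^2$ gives $0<P_{jj}<1$.

Define
$$U_j(z)=\int_0^za_j,\qquad V_j=\tfrac12(a_j'+a_j^2)+\lambda_j,\qquad g_j(z,y)=n_j(z,y)e^{U_j(z)-U_j(z+y)},$$
and put $U(z)=\sum_jU_j(z^{(j)})$ and $V(z)=\sum_jV_j(z^{(j)})$. The function $V$ is bounded below. Both $V$ and $g_j(\cdot,y)$ are continuous and of exponential growth.

Let $\mathbf Q$ be the law under which $Z_0$ keeps its distribution and $Z-Z_0$ is a Wiener process $W$ plus independent compound Poisson coordinates with Lévy measures $m_j$. By Girsanov's theorem and Itô's formula, the law of $Z$ on $[0,t]$ has $\mathbf Q$-density
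$$\exp\Big\{t\sum_jm_j(\mathbb R)+U(Z_t)-U(Z_0)-\int_0^tV(Z_s)ds\Big\}\prod_{j}\prod_{s\le t,\ \Delta Z^{(j)}_s\ne0}g_j\big(Z^{(j)}_{s-},\Delta Z^{(j)}_s\big). \tag{5.1}$$
We also use the reference process started from Lebesgue measure. Its time reversal is the process of the same kind with $\check m_j$ in place of $m_j$.

**Proof of Lemma 1.** The adjacency graph is disconnected exactly when $P$ commutes with a non-trivial coordinate projection $\Pi$, that is, when $\Pi\mathcal K\subset\mathcal K$. This property is unaffected by rescaling coordinates. In the original coordinates, $\mathcal K=\{(-\mathbf Bu,u)\}$. Writing $\Pi=\mathrm{diag}(\Pi_1,\Pi_2)$, the inclusion reads $\Pi_1\mathbf B=\mathbf B\Pi_2$. This says that no edge of the bipartite graph leaves the selected set of vertices. ∎

**Proof of Lemma 2.** Take $\mu=0$. The stationary process is $G+N$, where $G$ is a Gaussian OU process and $N$ is an independent shot noise with
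$$\log\mathbf Ee^{uN_0}=\int_0^\infty\!\!\int\big(e^{uye^{-\kappa t}}-1\big)\nu(dy)\,dt<\infty .$$
Thus $\rho$ is smooth and positive and has exponential moments.

Since $G_0\sim N(0,1/(2\kappa))$, the function $\log\rho(z)+\kappa z^2$ is the logarithm of a Laplace transform. It is convex and at most $\kappa z^2+C$, so its derivative has linear growth. Hence $a^*$ has linear growth, $(a^*)'\ge-\kappa$, and $\rho(\cdot+y)/\rho$ is of exponential growth.

The stationarity equation $\frac12\rho''+(\kappa z\rho)'+\rho*\nu=\nu(\mathbb R)\rho$ is equivalent to
$$\tfrac12\{(a^*)'+(a^*)^2\}+\lambda^*=\tfrac12(\kappa^2z^2-\kappa)+\nu(\mathbb R).$$
This gives the remaining continuity and growth conditions, and shows that both processes have the same $V$. Consequently $\rho(Z_0)$ times (5.1) for the forward process, read backward in time, is the same expression for the coefficients (3.1). This identifies the reversal and excludes explosion from almost every starting point. The process diffuses for a positive time before its first jump, so explosion is excluded from every point. ∎

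We now express the likelihood of $x$. Let $\bar m_j$ be the image of $m_j$ under $y\mapsto yPe_j$, and put $m=\sum_j\bar m_j$ and $\alpha_j=d\bar m_j/dm$. For $m$-almost every $v$ and each $j$ with $\alpha_j(v)>0$, define $y_j=y_j(v)$ and $q_j=q_j(v)$ by
$$v=y_jPe_j,\qquad q_j=y_jQe_j=y_je_j-v\ne0 .$$
Sums over $j$ attached to a mark $v$ run over these indices only.

Under $\mathbf Q$, given $x$, an observed jump $v$ comes from coordinate $j$ with probability $\alpha_j(v)$, independently for different jumps. Moreover, $Y=QZ_0+QW$ is an independent Wiener process in $\mathcal K$. Its initial law $\pi$ is the conditional law of $QZ_0$ given $x_0$. In Theorems 1 and 2, $\pi$ has exponential moments for almost every $x_0$.

A *record* $\omega$ of length $t$ consists of a bounded Borel function $x:[0,t]\to\mathcal R$ and finitely many jumps $(t_i,v_i,r_i)$. The times satisfy $0<t_1<\dots<t_N<t$, the $v_i$ are marks, and the $r_i\in\mathcal R$ are positions. For $f\ge0$ on $\mathcal K$, set
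$$M_\omega f(w)=\sum_{j_1,\dots,j_N}\mathbf E_w\Big[e^{-\int_0^tV(x_s+w_s)ds}\prod_{i=1}^N\alpha_{j_i}(v_i)\,g_{j_i}\big((r_i+w_{t_i-})^{(j_i)},y_{j_i}(v_i)\big)\,f(w_t)\Big],$$
where $Y_0=w$ and $w_s=Y_s+\sum_{t_i\le s}q_{j_i}(v_i)$. Concatenation of records gives $M_{\omega\omega'}=M_\omega M_{\omega'}$. We write $0_t$ for the record of length $t$ with $x\equiv0$ and no jumps.

For a fixed initial observation $x_0$, put
$$\psi(dw)=e^{-U(x_0+w)}\pi(dw),\qquad \phi_r(w)=e^{U(r+w)},\qquad \Phi(\omega)=\psi(M_\omega\phi_0).$$
An observed path defines a record with $v_i=\Delta x_{t_i}$ and $r_i=x_{t_i-}$. By (5.1), its likelihood is $e^{tm(\mathcal R)}\psi(M_\omega\phi_{x_t})$. Let $\|Y\|_t=\sup_{s\le t}|Y_s|$.

**Proposition 1.** Fix marks $v_1,\dots,v_N$ and $c>0$. There are a constant $C$ and a positive martingale $\mathcal E$ with the following properties. Whenever $t$, $\sup_s|x_s|$, $|r_i|$, $|x_0|$ and $|r|$ are at most $c$, the integrand defining $e^{-U(x_0+w)}M_\omega\phi_r(w)$ is at most
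$$Ce^{C\|Y\|_t}\mathcal E_t .$$
For every $C'$, the function $w\mapsto\mathbf E_w[\mathcal E_ce^{C'\|Y\|_c}]$ is of exponential growth. For small $\epsilon>0$, $\mathbf E_w[\mathcal E_ce^{\epsilon\|Y\|_c^2}]<\infty$.

*Proof.* All spatial arguments in the integrand lie within some distance $c'$ of the current value of $Y$. Choose $C_0\geq0$ so that each $\hat a_j(z)=a_j(z)+C_0z$ is non-decreasing, and put
$$a_j^\pm(z)=\int_0^1\hat a_j\big(z\pm(c'+u)\big)du-C_0z\pm C_0c' .$$
Then $a_j^-(z)\le a_j(z+e)\le a_j^+(z)$ for $|e|\le c'$. The functions $a_j^\pm$, their derivatives, and $\int_0^z(a_j^+-a_j^-)$ all have linear growth.

Let $\tilde a_j(z)$ be the point of $[a_j^-(z),a_j^+(z)]$ nearest to $0$, and let $\tilde U$ be a primitive of $\tilde a=(\tilde a_j)_j$. For $z\in\mathbb R^d$ and $|e|\le c'$,
$$V(z+e)\ge\tfrac12|\tilde a(z)|^2-C,\qquad |U(z+e)-\tilde U(z)|\le C(1+|z|).$$
Each $\tilde a_j$ is locally Lipschitz, with derivative of linear growth. Itô's formula for $\tilde U(Y)$ therefore gives the bound with
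$$\mathcal E_t=\exp\Big\{\int_0^tQ\tilde a(Y_s)\cdot dY_s-\frac12\int_0^t|Q\tilde a(Y_s)|^2ds\Big\}.$$
This is a martingale because $\tilde a$ has linear growth. Under the tilted law, $dY=Q\tilde a(Y)dt+dB$ for a Wiener process $B$. Gronwall's lemma gives $\|Y\|_c\le C(1+|w|+\|B\|_c)$, and the moment bounds follow. ∎

In Propositions 2–6 we assume [A1]–[A3], [B1] and

**(H)** either $Z$ is stationary and $X$ is Markov, or $Z_0$ is non-random and $X$ has finite memory.

**Proposition 2.** For almost every $x_0$, the following holds. Let $\omega_1,\omega_2$ have the same positive integer length, and likewise $\omega_1',\omega_2'$. If these records have no jumps, then
$$\Phi(\omega_1\omega_1')\,\Phi(\omega_2\omega_2')=\Phi(\omega_1\omega_2')\,\Phi(\omega_2\omega_1'). \tag{5.2}$$
For $m\otimes m$-almost every $(v,v')$, the identity also holds whenever $\omega_1$ and $\omega_1'$ each have one jump, with marks $v$ and $v'$, and $\omega_2,\omega_2'$ have none.

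*Proof.* Let $L,L'$ be the lengths and $\tau$ the memory, and let $s\ge\tau$ be rational. Since $x$ is Markov under $\mathbf Q$, the likelihood on $[0,L+s+L']$ is $\mathbf Q$-almost surely the likelihood on $[0,L+s]$ times a function of the path on $[L,L+s+L']$.

Take two initial pieces on $[0,L]$ with the same end points, one jump-free middle piece of length $s$, and two final pieces. Parametrize each piece by its jumps, its terminal value and its Brownian bridge. The $\mathbf Q$-law of these parameters is equivalent to a product measure. By Fubini's theorem, the four likelihoods satisfy the cross-product identity for almost all parameters.

For fixed $x_0$ and fixed marks, Proposition 1 shows that the likelihoods are continuous in the remaining parameters. Hence the identity holds for all their values. We take the middle piece and all terminal values equal to $0$.

Any record can be approximated by records of paths with prescribed end points, keeping $(t_i,v_i,r_i)$ fixed, so that the functions $x$ converge boundedly and almost everywhere. By dominated convergence, (5.2) holds with $0_s$ inserted between the two records in each factor. In the Markov case we take $s=0$, and the proof is complete.

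Now let $Z_0$ be non-random. By the uniform integrability in Proposition 1, $s\mapsto\Phi(\omega0_s\omega')$ is continuous at $0$. It suffices to show that it is real analytic on $(0,\infty)$.

Adding a constant to $V$ does not affect (5.2), so assume $V\ge0$. Let $p_s(w,w')$ be the kernel of the self-adjoint contraction semigroup $M_{0_s}=e^{sH}$. Then
$$\Phi(\omega0_s\omega')=\iint\psi'(dw)\,p_s(w,w')\,\phi'(w')\,dw',$$
where $\psi'=\psi M_\omega$ is a finite measure and $\phi'=M_{\omega'}\phi_0\le e^{C(1+|w'|^2)}$. As in Davies [5], the formula
$$p_s(w,w')=\langle p_u(w,\cdot),e^{(s-2u)H}p_u(w',\cdot)\rangle$$
extends the kernel analytically to $\operatorname{Re}s>2u$ for every $u>0$, with a bound independent of $w,w'$.

Fix $s_0>0$ and a small disc centred at $s_0$, with real diameter $I$. Let $0<\epsilon<1/2$. For $s$ near $s_0$, the harmonic measure of $I$ in the half-disc containing $s$ is at least $1-\epsilon$. Subharmonicity of $\log|p_s|$ and Jensen's inequality give
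$$|p_s(w,w')|\le C\Big(\int_Ip_u(w,w')\,\mu_s(du)\Big)^{1-\epsilon},$$
where $\mu_s$ is a probability measure that does not depend on $w,w'$.

Apply $b^{1-\epsilon}\le be^{\epsilon B}+e^{-B/2}$ with $B=C_1(|w|^2+|w'|^2)$. For large $C_1$, the second term is integrable against $\psi'(dw)\phi'(w')dw'$. If $\epsilon$ is then chosen small, the integral of the first term is bounded uniformly in $s$, by Proposition 1. The integrals over increasing compact sets are thus analytic and uniformly bounded near $s_0$. Vitali's theorem finishes the proof. ∎

**Proposition 3.** There is $\kappa>0$ such that, after translating the latent coordinates, $V_j(z)=\kappa^2z^2/2+\text{const}$ for all $j$. The functions $h_j(z)=e^{U_j(z)+\kappa z^2/2}$ satisfy
$$h_j(z)\ge e^{-C(1+|z|)},\qquad \int h_j(z)e^{-\kappa z^2+c|z|}dz<\infty\quad\text{for all }c. \tag{5.3}$$

*Proof.* Fix $r\in\mathcal R$ and let $f(w)=V(r+w)-V(w)$. Tilt the law of $Y$ by the integrand of $\Phi(0_2)$ and normalize. Apply (5.2) to records with $x=r$ on $(1-\epsilon,1)$ or on $(1,1+\epsilon)$, and $x=0$ elsewhere. It says that
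$$\Xi_-=e^{-\int_{1-\epsilon}^1f(Y_s)ds}\qquad\text{and}\qquad\Xi_+=e^{-\int_1^{1+\epsilon}f(Y_s)ds}$$
are uncorrelated under the tilted law.

Since $|\Xi_\pm-1|\le\epsilon(1+\Xi_\pm)\sup_{s\le2}|f(Y_s)|$, Proposition 1 allows us to divide the covariance by $\epsilon^2$ and let $\epsilon\to0$. Thus $f(Y_1)$ has variance zero. As $Y_1$ has full support, $f$ is constant on $\mathcal K$.

Therefore, in the sense of distributions,
$$\sum_jr^{(j)}w^{(j)}V_j''(z^{(j)})=0\qquad(r\in\mathcal R,\ w\in\mathcal K).$$
For $r=Pe_k$ and $w=Qe_k$, the coefficient of $V_k''$ is non-zero, and the other terms do not involve $z^{(k)}$. Hence $V_k''$ is constant. The matrix $\mathrm{diag}(V_j'')$ commutes with $P$, so its diagonal entries are equal by [B1]. Since $V_j$ is bounded below, we obtain the stated form with some $\kappa\ge0$.

Because $a_j'$ is bounded below and $\lambda_j\geq0$, we have $|a_j(z)|\le\kappa|z|+C$. This gives the first bound in (5.3).

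Let $o_t$ be the transition density of $dO=-\kappa O\,dt+dW$. By (5.1), jump-free paths contribute
$$e^{c_jt}\,\frac{h_j(z')}{h_j(z)}\,o_t(z,z')\,dz'$$
to the transition law of $Z^{(j)}$, for a constant $c_j$. Use the invariance of $\rho_j$, restrict $z$ to a compact set of positive mass, and take $t=n$ on $n-1\le|z'|<n$. This yields
$$\rho_j(dz')\ge h_j(z')e^{-\kappa z'^2-C(1+|z'|)}dz' .$$
The second bound follows from [A3]. The two bounds are incompatible when $\kappa=0$. ∎

By Brownian scaling we now take $\kappa=1/2$. Hypothesis (H) is preserved by translation and scaling, so Proposition 2 still applies. Let $\gamma$ be the standard Gaussian law on $\mathcal K$, and define
$$T_tf(w)=\int f\big(\varrho w+\sqrt{1-\varrho^2}\,w'\big)\gamma(dw'),\qquad \varrho=e^{-t/2}.$$
For a mark $v$ and $u\in\mathbb R$, define $\beta_j\ge0$ and $J_{v,u}$ by
$$\alpha_j(v)g_j(z,y_j)=\beta_j(y_jz)\,e^{y_jz/2+y_j^2/4},\qquad J_{v,u}f(w)=\sum_j\beta_j(u+q_j\cdot w)f(w+q_j).$$
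A prime on $\beta_k$, $q_k$, $y_k$, or on an object built from them, refers to a second mark $v'$. We abbreviate $J=J_{v,u}$ and $J'=J_{v',u'}$.

Put $\Omega(w)=e^{-|w|^2/4}$. By (5.3), the measure $\Omega\psi$ is finite and has exponential moments. Let $\tilde\psi$ be its normalization to a probability measure.

**Proposition 4.** For almost every $(v,v')$ and all $u,u'\in\mathbb R$, $s>0$ and $t>1$,
$$\tilde\psi(T_sJT_tJ'1)=\tilde\psi(T_sJ1)\,\tilde\psi(T_{s+t}J'1) \tag{5.4}$$
and
$$\gamma(JT_tJ'1)=\gamma(J1)\,\gamma(J'1). \tag{5.5}$$

*Proof.* We have $M_{0_t}(\Omega f)=e^{ct}\Omega T_tf$ for a constant $c$. Also,
$$y_j(r+w)^{(j)}=v\cdot r+q_j\cdot w,\qquad y_j^2=|v|^2+|q_j|^2 .$$
Hence a jump with mark $v$ and position $r$ maps $\Omega f$ to $e^{v\cdot r/2+|v|^2/4}\,\Omega J_{v,v\cdot r}f$. Finally, $\phi_0=\Omega h$, where $h(w)=\prod_jh_j(w^{(j)})$.

There is an integer strictly between $s$ and $s+t$, and $v\cdot r$ takes every real value. So (5.2) gives, for $l>0$ such that $s+t+l$ is an integer,
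$$\tilde\psi(T_sJT_tJ'T_lh)\,\tilde\psi(T_{s+t+l}h)=\tilde\psi(T_sJT_{t+l}h)\,\tilde\psi(T_{s+t}J'T_lh). \tag{5.6}$$

We claim that
$$\sup_{l\ge0}T_lh(w)\le Ce^{C|w|}h(w),\qquad \lim_{l\to\infty}T_lh(w)=\gamma(h)\in(0,\infty). \tag{5.7}$$
First,
$$\frac{(\frac12\Delta_{\mathcal K}-V)\phi_0}{\phi_0}=-\frac12\sum_jP_{jj}a_j'-\frac12|Pa|^2-\sum_j\lambda_j\le C .$$
Itô's formula and Fatou's lemma give $T_lh\le e^{Cl}h$. This proves the bound in (5.7) for $l\le1+|w|$.

For $l\ge1+|w|$, the $\gamma$-density of $T_l(w,dw')$ is, with $\varrho=e^{-l/2}$,
$$(1-\varrho^2)^{-\dim\mathcal K/2}\exp\Big\{\frac{2\varrho\,w\cdot w'-\varrho^2(|w|^2+|w'|^2)}{2(1-\varrho^2)}\Big\}\le Ce^{C|w'|},$$
and it tends to $1$ as $l\to\infty$. The measure $h\gamma$ has exponential moments, by (5.3) and the bound $h(r+w)\ge h(w)e^{-C(1+|w|)}$ for $r\in\mathcal R$ with $|r|\le1$. Thus $T_lh(w)\le C$ in this range, and $T_lh(w)\to\gamma(h)$. The lower bound in (5.3) completes (5.7).

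Write $T_l=T_1T_{l-1}$ and let $l\to\infty$ in (5.6). Dominated convergence applies by (5.7) and Proposition 1, and gives (5.4). The functions $J1$, $J'1$ and $JT_tJ'1$ are continuous and of exponential growth. Letting $s\to\infty$ gives (5.5). ∎

**Proposition 5.** Each index $j$ with jumps has a sign such that
$$g_j(z,y)=b_j(y)e^{\pm yz/2}\qquad\text{for all }z\text{ and }m_j\text{-almost every }y, \tag{5.8}$$
for some function $b_j\ge0$. Adjacent indices with jumps have the same sign.

*Proof.* Let $F_j(u)=\int\beta_j(u+q_j\cdot w)\gamma(dw)$. This function is smooth and non-negative. Put $c_{jk}=q_j\cdot q_k'=y_jy_k'Q_{jk}$. The left side of (5.5) equals
$$\sum_{j,k}\mathbf E\big[\beta_j(u+N_j)\,\beta_k'(u'+\varrho c_{jk}+N_k')\big],$$
where $(N_j,N_k')$ is centred Gaussian with variances $|q_j|^2,|q_k'|^2$ and covariance $\varrho c_{jk}$.

Differentiating the Gaussian density shows that $\partial_\varrho$ acts on the $(j,k)$ term as $c_{jk}(\partial_u+1)\partial_{u'}$. By (5.5), the sum is constant for small $\varrho>0$. Its derivatives at $\varrho=0$ therefore vanish. With $D$ denoting differentiation,
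$$\sum_{j,k}c_{jk}^n\,(D+1)^nF_j(u)\,D^nF_k'(u')=0,\qquad n=1,2. \tag{5.9}$$

We turn this into an orthogonality relation. Put $\mathcal D=D(D+1)$ and
$$S_n(v,u)=\sum_j\mathcal D^nF_j(u)\,q_j^{\otimes n}.$$
Apply $D^n$ in $u$ and $(D+1)^n$ in $u'$ to (5.9), and set $u'=u$. We obtain $S_n(v,u)\cdot S_n(v',u)=0$ for almost every $(v,v')$.

It follows that $S_n(v,u)=0$ for almost every $v$. Otherwise two values close to a non-zero point of the essential range would have a positive inner product. By continuity, the null set can be taken independent of $u$.

Fix such a $v$ and any $u$, and put $\theta_j=\mathcal D^2F_j(u)$ and $\bar\theta=\sum_j\theta_j$. Since $q_j=y_je_j-v$, the equations $\mathcal DS_1=0$ and $S_2=0$ give
$$\sum_j\theta_jy_je_j=\bar\theta v,\qquad \sum_j\theta_jy_j^2e_je_j^\top=\bar\theta vv^\top .$$
By [B1], $v=y_jPe_j$ has at least two non-zero coordinates. The off-diagonal entries of the second equation give $\bar\theta=0$, and then every $\theta_j$ is zero. Thus $\mathcal D^2F_j=0$, so
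$$F_j(u)=\ell_j^+(u)+\ell_j^-(u)e^{-u}$$
with affine functions $\ell_j^\pm$ that depend on $v$.

Substituting in (5.9) with $n=2$, we find
$$\sum_{j,k}c_{jk}^2\,\ell_j^+(u+2)\,\ell_k'^{\,-}(u'-2)=0 .$$
As $F_j\ge0$, a non-zero $\ell_j^+$ is positive near $+\infty$, and a non-zero $\ell_k'^{\,-}$ is positive near $-\infty$. Hence the terms cannot cancel. Whenever $Q_{jk}\ne0$, either $\ell_j^+\equiv0$ or $\ell_k'^{\,-}\equiv0$, for almost every $(v,v')$.

Give $j$ the sign $\pm$ if $\ell_j^\pm\not\equiv0$ on a set of marks of positive measure. Every index with jumps receives a sign. It cannot receive both, since $Q_{jj}>0$, and adjacent indices cannot receive opposite signs.

The remaining affine function is non-negative on $\mathbb R$, hence constant. Gaussian convolution is injective on functions of exponential growth, so $\beta_j(u)$ is a multiple of $1$ or of $e^{-u}$, according to the sign. This is (5.8). ∎

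**Proposition 6.** If $j$ has sign $+$ or has no jumps, then $Z^{(j)}$ is a forward OU process with rate $1/2$. If $j$ has sign $-$, then $Z^{(j)}$ is a backward OU process with rate $1/2$.

*Proof.* Drop the index $j$, and treat the case without jumps as sign $+$ with $b=0$. Let $h^\pm(z)=e^{U(z)\pm z^2/4}$.

Compare $Z$ with the process that has drift $\mp z/2$ and jump measure $m_j$. By (5.1), Proposition 3 and (5.8), the relative density is $e^{ct}h^\pm(Z_t)/h^\pm(Z_0)$ times a function of the jump sizes alone. Under the comparison law, the joint distribution of the jumps and of $Z_t-e^{\mp t/2}Z_0$ does not depend on $Z_0$. Hence $Z$ has a transition density of the form
$$\frac{h^\pm(z')}{h^\pm(z)}\,k_t\big(z'-e^{\mp t/2}z\big),\qquad k_t>0. \tag{5.10}$$
In particular, the invariant law has a positive density $\rho$.

*Sign $+$.* Put $R_c=h^+(\cdot+c)/h^+$. Since (5.10) integrates to one,
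$$R_c(z)=\mathbf E_z\big[R_{ce^{-t/2}}(Z_t)\big].$$
Thus $\rho(|R_c-1|)\le\rho(|R_{ce^{-t/2}}-1|)$. The right side tends to $0$ as $t\to\infty$, by [A1], [A3] and dominated convergence. So $h^+$ is constant. This means that $a(z)=-z/2$ and, by (5.8), that $\nu(z,dy)$ does not depend on $z$.

*Sign $-$.* Put $f=\rho/h^-$. Invariance gives
$$f(z'+c)=\int f(z+ce^{-t/2})\,k_t(z'-e^{t/2}z)\,dz$$
for almost every $z'$. Using again that (5.10) integrates to one,
$$\int|f(z+c)-f(z)|h^-(z)dz\le\int|f(z+\epsilon)-f(z)|h^-(z)dz,\qquad \epsilon=ce^{-t/2}.$$
The right side is at most
$$\|\rho(\cdot+\epsilon)-\rho\|_{L^1}+\rho\big(|h^-(\cdot-\epsilon)/h^--1|\big),$$
which tends to $0$. So $\rho$ is proportional to $h^-$.

Relative to the reference process started from Lebesgue measure, the stationary path therefore has density
$$e^{ct}\rho(Z_t)\exp\Big\{\frac{Z_t^2-Z_0^2}{4}-\frac18\int_0^tZ_s^2ds\Big\}\prod_sb(\Delta Z_s)e^{-Z_{s-}\Delta Z_s/2}.$$
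Reverse time, and compare with the forward OU process with initial law $\rho$ and jump measure $\check m_j$. The relative density of the reversed path $Z^*$ is
$$e^{c't}\prod_s\tilde b(\Delta Z_s^*),\qquad \tilde b(y)=b(-y)e^{y^2/4}.$$
This change of measure only replaces the jump measure by $\tilde b\,\check m_j$, which is finite because the density is integrable. Hence $Z^*$ is a forward OU process. ∎

**Proof of Theorem 1.** Necessity follows from Propositions 3, 5 and 6.

For sufficiency, write $Z=G+N^++N^-$ up to a constant, with independent terms. Here $G$ is an isotropic stationary Gaussian OU process, $N^+$ collects the shot noises of the forward coordinates, and $N^-$ collects the reversed shot noises of the backward coordinates.

Let $P_-$ be the orthogonal projection onto the span of the vectors $Pe_k$, where $k$ ranges over the backward indices with jumps. Put $P_+=P-P_-$. Since $Pe_j\cdot Pe_k=P_{jk}$, condition 2 gives
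$$x^+:=P_+x=P_+G+PN^+,\qquad x^-:=P_-x=P_-G+PN^- .$$
These two processes are independent. The first is a Lévy-driven OU process, and the second is the time reversal of one. Both are Markov, and hence so is the pair. ∎

**Proof of Corollary 1.** For a sum, $\mathcal R$ is spanned by a vector with no zero coordinate. For the one-factor model, the same is true of $\mathcal K$. In both cases all pairs of indices are adjacent, and Theorem 1 applies. ∎

**Proof of Corollary 2.** Suppose that all coordinates are backward OU processes with a common rate. Then $(X_s)_{s\le t}$ is a function of $X_t$ and of a driving Lévy process that is independent of $Z_t$. This proves sufficiency.

Conversely, the stated property makes $X$ Markov, so the decomposition in the proof of Theorem 1 applies. Given the observed past, $QG_t$, $QN_t^+$ and $QN_t^-$ are independent. The first has a fixed law. The conditional law of the third depends only on $x_t^-$, by the argument just given. Hence the conditional mean and covariance of $QN_t^+$ are functions of $x_t$.

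They are also functions of the past jumps of $x^+$. Given those jumps, $x_t$ has a positive density on $\mathcal R$, so both quantities are constant. Conditioning on the event that $x^+$ has no jump in $(t-1,t]$ now gives
$$\mathbf E|QN_t^+|^2=e^{-2\kappa}\,\mathbf E|QN_t^+|^2 .$$
Thus $QN_t^+=0$. The coordinates of $N^+$ are independent and $Qe_j\ne0$, so no forward coordinate has jumps. ∎

**Proof of Theorem 2.** Under statement 3, $dX=-\kappa X\,dt+dL$ for a Lévy process $L$. So statement 3 implies statement 2, which implies statement 1.

Assume statement 1. By Proposition 6, it remains to exclude an index $j$ with sign $-$. Suppose that there is one. Choose $(v,v')$ outside the exceptional null sets, with $\beta_j\not\equiv0$ and $\beta_j'\not\equiv0$.

Any other index $k$ that contributes to these marks has $Pe_k$ parallel to $Pe_j$. It is therefore adjacent to $j$ and also has sign $-$. With $\mathrm e_q(w)=e^{-q\cdot w-|q|^2/2}$, we get
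$$T_t\mathrm e_q=\mathrm e_{e^{-t/2}q},\qquad J_{v,0}\,\mathrm e_q=\sum_k\theta_k\,\mathrm e_{q+q_k},$$
where $\theta_k\ge0$ and $\theta_j>0$. The same holds for $v'$.

Now $\tilde\psi$ is the point mass at $w_0=QZ_0$, so (5.4) reads
$$\sum_{k,l}\theta_k\theta_l'\,\mathrm e_{\varrho q_k+\varrho'q_l'}(w_0)=\Big(\sum_k\theta_k\mathrm e_{\varrho q_k}(w_0)\Big)\Big(\sum_l\theta_l'\mathrm e_{\varrho'q_l'}(w_0)\Big),$$
where $\varrho=e^{-s/2}$ and $\varrho'=e^{-(s+t)/2}$. Both sides are entire in $(\varrho,\varrho')$, so the identity holds on $\mathbb R^2$.

Put $\varrho'=-\varrho y_j/y_j'$ and let $\varrho\to\infty$. The right side tends to $0$. On the left, all terms are non-negative and the term $k=l=j$ equals $\theta_j\theta_j'>0$. This is a contradiction. ∎

**Proof of Theorem 3.** Let $\mathbf A_i$ be the block of columns of $\mathbf A$ that multiplies $Z_i$. These four matrices are injective, and their ranges are distinct by [C2]. Lebesgue measures on distinct subspaces are mutually singular. Hence each jump of $X$ almost surely determines the corresponding jump of $Z$.

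Suppose that $X$ is Markov. Fix $s<T$ and $\theta\in\mathbb R^p$, and let
$$\varphi(z)=\mathbf E_z\big[e^{\mathrm i\theta\cdot X_s}\big].$$
This function is Lipschitz, by [C1] and Gronwall's lemma. For small $\epsilon$, the Markov property gives
$$\mathbf E[\varphi(Z_\epsilon)\mid X_t,\ t\le\epsilon]=\varphi_\epsilon(X_\epsilon),\qquad|\varphi_\epsilon|\le1 .$$

Let $E_\epsilon$ be the event that each of the four latent processes jumps exactly once in $(0,\epsilon]$, and put $\hat Z_\epsilon=Z_0+\sum_{t\le\epsilon}\Delta Z_t$. Both are determined by $(X_t)_{t\le\epsilon}$. Given $E_\epsilon$, we have $Z_\epsilon-\hat Z_\epsilon\to0$ in probability. Therefore
$$\mathbf E\big[|\varphi(Z_\epsilon)-\varphi_\epsilon(\mathbf AZ_\epsilon)|\,\big|\,E_\epsilon\big]\le2\,\mathbf E\big[|\varphi(Z_\epsilon)-\varphi(\hat Z_\epsilon)|\,\big|\,E_\epsilon\big]\longrightarrow0. \tag{5.11}$$

Given the Wiener path and the jump time, $Z_{i,\epsilon}$ is the image of the post-jump value under the flow of the jump-free equation. This flow is a $C^1$ diffeomorphism. As $\epsilon\to0$, it and its inverse converge locally in $C^1$ to the identity. By Fatou's lemma and Scheffé's argument, the density of $Z_\epsilon$ given $E_\epsilon$ converges in $L^1$ to a density proportional to
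$$\prod_{i=1}^4\mathbf n_i(Z_{i,0},z_i-Z_{i,0})>0 .$$
By (5.11), $\varphi$ is almost everywhere a function of $\mathbf Az$. Being continuous, it is invariant under translations by $\ker\mathbf A$.

Differentiating at $s=0$, we see that
$$\mathrm i\theta\cdot\sum_i\mathbf A_i\mathbf a_i(z_i)+\sum_i\int\big(e^{\mathrm i\theta\cdot\mathbf A_iy}-1\big)\mathbf n_i(z_i,y)\,dy$$
is invariant under $\ker\mathbf A$ for every $\theta$. Uniqueness in the Lévy–Khintchine formula and mutual singularity then show that
$$\sum_i\mathbf A_i\mathbf a_i(z_i)\ \text{ and each }\ \mathbf n_i(z_i,\cdot)\ \text{ are invariant under }\ker\mathbf A. \tag{5.12}$$

Conversely, under (5.12), $X$ solves a martingale problem with Lipschitz drift, constant volatility and a jump kernel of constant finite mass, all depending on $X$ alone. This problem is well posed, so $X$ is Markov.

It remains to rewrite (5.12). The kernel of $\mathbf A$ consists of the vectors
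$$(\xi,\delta,\varepsilon,\zeta)=\big(u,\,-\mathbf\Lambda_1u,\,-\mathbf M(\mathbf\Gamma u+v),\,v\big).$$
This gives the stated conditions on $\mathbf n_i$. Invariance of the drift of $X_1$ means
$$\mathbf\Lambda_1\{\mathbf a_1(\xi+u)-\mathbf a_1(\xi)\}=\mathbf a_2(\delta)-\mathbf a_2(\delta-\mathbf\Lambda_1u).$$
The left side cannot depend on $\xi$. Hence $\mathbf a_1$ is affine, and the relations for $\mathbf a_1$ and $\mathbf a_2$ follow.

The drift of $X_2$ is $\mathbf M\mathbf\Gamma\mathbf a_1+\mathbf a_3+\mathbf M\mathbf a_4$. Taking $u=0$ gives the relations for $\mathbf a_4$ and $\mathbf a_3$ in the same way. Taking $v=-\mathbf\Gamma u$ gives $\mathbf\Gamma\mathbf H_1=\mathbf H_4\mathbf\Gamma$. Substitution shows that these conditions also imply (5.12). ∎
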